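# Additive Summaries Made Linear: A Semi-Stochastic Normal Form for Gradient Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-stochastic gradient corrects a mini-batch with a surrogate that has been summed over the data in advance. We show that, up to logarithmic factors in the total number of bits and samples, there is no better way to use such sums.

Consider any scheme that adds $n$ samples into $S$ bits by an associative and commutative rule, reads $b$ samples once the query is known, and decodes arbitrarily. Suppose it estimates the mean of a unit-bounded vector function on finite domains with worst-case root-mean-square error $\varepsilon\le 1/2$. Shared randomness is free, and $n\ge C(b+S\log(1/\varepsilon))$. Then the same accuracy is reached by a linear control variate with $O(S\log^2(1/\varepsilon))$ features and $O(b+S\log(1/\varepsilon))$ uniform samples. No smoothness is assumed, and the constants are absolute.

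We derive three consequences. First, for $n\ge\varepsilon^{-2}$, approximate rank determines the optimal size of a linear sketch for every finite family of bounded linear queries, up to polylogarithmic factors. Second, for logistic regression with features in the unit ball and parameter radii below $B$, additive schemes of size $m$ have optimal squared error $m^{-1-\frac4\pi\arctan(\pi/B)}$ when $B>\pi$. Here size is counted up to logarithms and polynomial factors in the dimension. Third, anchors chosen after seeing the data are polynomially better than every additive scheme in that setting, and nearly quadratically better on some counting problems.

## 1 Introduction

Many learning problems minimize a composite objective
$$F(w)=P(w)+R(w),\qquad P(w)=\frac1n\sum_{i=1}^n f(w;x_i),\tag{1}$$
where $f$ is the loss on one sample and $R$ is a regularizer. The exact gradient of $P$ costs a pass over the data. A mini-batch $\mathcal I$ of $b$ samples is cheap, but its variance is of order $1/b$. Semi-stochastic methods reduce this variance with a surrogate $h$:
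$$g(w)=\frac1b\sum_{i\in\mathcal I}\big[\nabla f(w;x_i)-h(x_i,w)\big]+\frac1n\sum_{i=1}^n h(x_i,w).\tag{2}$$

SVRG [2] takes $h$ to be the gradient at a snapshot, and pays one pass for every snapshot. Mu, Liu and Fan [1] proposed to pay only once. Their method S3GD propagates derivatives from a set of anchors, which gives a surrogate of the form
$$h(x,w)=\sum_{j=1}^r\gamma_j(x)\,v_j(w).\tag{3}$$
The last term of (2) then needs only the stored sums $\sum_i\gamma_j(x_i)$. Stochastic control variates [3] and polynomial sufficient statistics [4] store moments for the same purpose.

This design raises two questions. The first is whether (2)–(3) is the right way to use stored sums. A sketch may add hash values modulo a prime, recover individual points, or combine its counters nonlinearly, and none of this resembles a control variate. The second is whether anchors should depend on the data. Mu et al. argue that a universal surrogate is inaccurate, and therefore cluster the data first, but they prove no such limitation.

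Earlier results do not answer either question. Li, Nguyen and Woodruff [5] reduce turnstile streaming algorithms to linear sketches, but leave the decoder arbitrary. Andoni, Krauthgamer and Razenshteyn [6] relate sketches of norms to embeddings, which concerns multiplicative estimates of a distance. Edmonds, Nikolov and Ullman [7] characterize linear queries by an approximate factorization norm, under a privacy constraint instead of a memory constraint. Spectral lower bounds such as those of Li, Wang and Woodruff [8] apply to all summaries, so they cannot detect a cost of additivity.

For logistic regression, Karnin and Liberty [9] obtain coresets of size $O(\sqrt d/\varepsilon)$ inside the radius of convergence of the Taylor series. Shalev-Shwartz, Shamir and Sridharan [10] give kernel approximations of the sigmoid at every radius.

This paper answers both questions. Its contributions are as follows.

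- **A normal form.** Under the conditions stated in the abstract, every additive scheme can be replaced by (2)–(3) at a logarithmic cost in bits plus samples (Theorem 3.1). This holds for each loss separately. The reduction concerns memory and data access, not running time.
- **A formula for linear sketches.** For a finite query matrix $k$ with entries in $[-1,1]$ and $n\ge\varepsilon^{-2}$, the optimal sketch size is $1+\min_\delta\{\operatorname{rank}_\delta(k)+\delta^2/\varepsilon^2\}$, up to polylogarithmic factors (Theorem 4.1). To our knowledge, no characterization for arbitrary matrices was known.
- **An exact exponent.** For generalized linear models with bounded features and parameters, additive schemes gain a factor $m^{-\theta}$ over sampling, for $0<\theta\le1$, exactly when the loss is holomorphic in a lens of angle $\theta\pi$ (Theorem 4.2). Polynomial factors in the dimension are allowed.
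- **The value of data-dependent anchors.** They beat every additive scheme polynomially for logistic regression at radii above $\pi$. On suitable counting queries the gap is nearly quadratic (Theorems 4.3 and 4.4).

Section 2 describes the model and the estimator. Section 3 proves the normal form. Section 4 gives the applications, and Section 5 concludes.

## 2 The Proposed Algorithm

### 2.1 Notations and Assumptions

**Notations.** A *table* is a function $k:\mathcal X\times\mathcal W\to\mathbb R^d$. The main example is $k(x,w)=\nabla f(w;x)$. Given data $x_1,\dots,x_n$ and a query $w$, the goal is to estimate $\frac1n\sum_i k(x_i,w)$. In Theorem 2.1 and Section 3, $C$ and $O(\cdot)$ denote absolute constants.

**Assumption 2.1 (boundedness).** $\|k(x,w)\|\le1$ for all $x$ and $w$.

**Assumption 2.2 (additivity).** An *additive $(S,b)$-scheme*, with integers $S\ge1$ and $b\ge0$, works as follows.

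1. A random seed, independent of the data and free of charge, selects a commutative monoid with at most $2^S$ elements and a map $\Phi$ from $\mathcal X$ into it.
2. The stored *state* is $\sum_i\Phi(x_i)$.
3. An arbitrary decoder receives the seed, the state and $w$. It reads at most $b$ samples, choosing their indices adaptively, and returns an estimate.

The scheme may depend on $n$. It has *error $\varepsilon$* if its mean squared error is at most $\varepsilon^2$ for every data set of size $n$ and every $w$.

This covers linear sketches over finite abelian groups, min-hash summaries, and every other finite summary whose merge rule is associative and commutative. It covers S3GD when the anchors are fixed before the data are seen.

A table has *rank at most $r$* if it has the form (3), with real $\gamma_j$ and $\mathbb R^d$-valued $v_j$. It need not be a gradient field. The *width* of $k$ is
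$$\delta_r=\sup_{\mathcal D}\ \inf_{\operatorname{rank}h\le r}\|k-h\|_{L^2(\mathcal D)},\tag{4}$$
where $\mathcal D$ ranges over finitely supported distributions on $\mathcal X\times\mathcal W$. These distributions may correlate the sample with the query.

We use one standard fact repeatedly. If $\Omega$ has $t$ rows and independent $N(0,1/t)$ entries, then
$$\mathbb E\big(\langle\Omega\alpha,\Omega\beta\rangle-\langle\alpha,\beta\rangle\big)^2\le 2\|\alpha\|^2\|\beta\|^2/t.\tag{5}$$

### 2.2 Algorithmic Framework

The estimator is that of [1], with a random surrogate chosen before the data arrive.

> **Algorithm 1: Semi-stochastic estimation**
> 1. Use the seed to draw a surrogate $h=\sum_{j\le r}\gamma_jv_j$.
> 2. Store the sums $\sum_i\gamma_j(x_i)$ for $j\le r$.
> 3. On query $w$, draw $b$ independent uniform indices and return (2), with $k$ in place of $\nabla f$.

**Theorem 2.1.** *Let $\mathcal X$ and $\mathcal W$ be finite, $r,b\ge1$ and $0<\eta\le1/2$. For a suitable distribution of $h$, Algorithm 1 stores a linear sketch of $O(r\log(nr/\eta))$ bits and has mean squared error at most $C(\delta_r^2+\eta^2)/b$.*

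*Proof.* Fix $\mathcal D$, with marginals $\mu$ and $\nu$. Apply (4) to $\frac12(\mathcal D+\mu\times\nu)$. This gives $h$ of rank at most $r$ whose squared error is at most $2\delta_r^2+\eta^2$ under both $\mathcal D$ and $\mu\times\nu$.

On the support of $\mu\times\nu$, write $h$ with the $v_j$ orthonormal in $L^2(\nu;\mathbb R^d)$. Then $\mathbb E_\mu\|\gamma\|^2\le9$. Set $\gamma(x)=0$ whenever $\|\gamma(x)\|>1/\eta$, which affects mass at most $9\eta^2$. Round each remaining $\gamma_j(x)$ to a multiple of $\eta/r$, which moves $h$ by at most $\eta$ in $L^2(\mathcal D)$.

Thus every $\mathcal D$ admits a surrogate with squared error $O(\delta_r^2+\eta^2)$ whose features lie on one fixed grid. By the minimax theorem, some random surrogate on this grid has mean squared error $O(\delta_r^2+\eta^2)$ at every entry.

Given $h$, the output is unbiased and has variance at most $\frac1{bn}\sum_i\|k(x_i,w)-h(x_i,w)\|^2$. After rescaling, each stored sum is an integer of magnitude $O(nr/\eta^2)$. ∎

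### 2.3 From Gradient Estimation to Optimization

Suppose each $f(\cdot;x)$ is convex and $L$-smooth on the ball of radius $B$, with gradient norm at most one there. An *additive solver* is defined as in Assumption 2.2, except that it receives a regularizer $R$ and returns a point $\hat w$. We require $R$ to be closed and $\lambda$-strongly convex, with domain inside the ball. The solver's *excess* is the worst-case value of $\mathbb EF(\hat w)-\min F$.

The following standard reductions transfer our results to problem (1).

**Lemma 2.1.** *Let $B'<B$ and $\varepsilon\le1/2$. The following hold with constants depending on $L,\lambda,B,B'$.*

1. *$O(\log(1/\varepsilon))$ independent copies of a gradient scheme with error $\varepsilon$ give a solver with excess $O(\varepsilon^2)$.*
2. *$O(\log(1/\varepsilon))$ independent copies of a solver with excess $\varepsilon^2$ give a gradient scheme with error $O(\varepsilon)$ for $\|w\|\le B'$.*

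*Proof.* A concatenation of additive states is additive. Each iteration below uses a fresh copy.

For part 1, take proximal gradient steps of length $1/L$. Let $w^*$ minimize $F$, and let $e$ be the gradient error in a step from $w$ to $w^+$. The three-point inequality, followed by $\langle e,w^*-w^+\rangle\le\|e\|^2/\lambda+\frac\lambda4\|w^+-w^*\|^2$, gives
$$F(w^+)-F(w^*)+\Big(\frac L2+\frac\lambda4\Big)\|w^+-w^*\|^2\le\frac L2\|w-w^*\|^2+\frac{\|e\|^2}\lambda .$$
The expected squared distance therefore contracts geometrically to $O(\varepsilon^2)$. One more step gives the claimed excess.

For part 2, put $\Lambda=\lambda+2L+2/(B-B')$. Let $g$ be a guess for $\nabla P(w)$ with $\|g\|\le1$. Call the solver with $R(u)=\frac\Lambda2\|u-w\|^2-\langle g,u\rangle$ on the ball, and let $\hat u$ be its answer.

The minimizer $u^*$ is within $2/\Lambda$ of $w$, so it is interior and $\nabla P(u^*)=g+\Lambda(w-u^*)$. Let $g^+$ be the projection of $g+\Lambda(w-\hat u)$ onto the unit ball. Since $\|u^*-w\|\le\|g-\nabla P(w)\|/\Lambda$,
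$$\|g^+-\nabla P(w)\|\le\tfrac12\|g-\nabla P(w)\|+\sqrt{2\Lambda\,(F(\hat u)-F(u^*))}.$$
Iterating from $g=0$ proves the claim. ∎

## 3 Optimality Analysis

Fix an additive $(S,b)$-scheme with error $0<\varepsilon\le1/2$. Put $K=\lceil2\log_2(1/\varepsilon)\rceil$, let $M$ be the least multiple of $8SK$ exceeding $b$, and set $N=b+4M+1$. Then
$$2^{-K}\le\varepsilon^2,\qquad N\le5M,\qquad N\le5b+33SK .$$
We assume $n\ge N$. All distributions in this section are finitely supported.

The surrogate will come from the decoder's average response to one inserted sample. Accuracy forces this response to be close to $k$, and additivity forces it to be close to low rank. Three lemmas prepare the argument.

**Lemma 3.1.** *Let $w$ be random. Given $w$, let $x_1,\dots,x_N$ be i.i.d. from a law that may depend on $w$, and put $T=\sum_{i\le N}k(x_i,w)$. There are a map $\Psi$ into a commutative monoid of size at most $2^S$ and a deterministic function*
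$$\widehat T=\widehat T\Big(w,\ x_1,\dots,x_b,\ \sum_{i\le N}\Psi(x_i)\Big)$$
*such that $\|\widehat T\|\le N$ and $\mathbb E\|\widehat T-T\|^2\le4N^2\varepsilon^2$.*

*Proof.* Give the scheme $c=\lfloor n/N\rfloor$ copies of each $x_i$, and pad to size $n$ with a fixed point. Subtract the known contribution of the padding and rescale. This estimates $T$ with error $n\varepsilon/c\le2N\varepsilon$. Project the estimate onto the ball of radius $N$, fix a seed that does no worse than average, and take $\Psi=c\Phi$.

Condition on $w$ and on the multiset $\{x_i\}$. The state and $T$ are now fixed, while the order of the $x_i$ is uniform. Whichever new index the decoder requests, it sees a uniform element of the remaining multiset. We may therefore answer its $j$-th new request with $x_j$ without changing the error distribution. ∎

The second lemma treats samples that are independent of the query. It is a spectral argument in the spirit of [8]. For a law $\nu$ on $\mathcal W$, write $\mathcal H=L^2(\nu;\mathbb R^d)$ and $k_x=k(x,\cdot)\in\mathcal H$.

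**Lemma 3.2.** *For all laws $\mu$ on $\mathcal X$ and $\nu$ on $\mathcal W$, some subspace $V\subseteq\mathcal H$ of dimension at most $16SK$ satisfies*
$$\mathbb E_{x\sim\mu}\operatorname{dist}(k_x,V)^2\le401N\varepsilon^2.$$

*Proof.* Put $\tau^2=400N\varepsilon^2$. We claim that some subspace of dimension at most $16S$ is within distance $\tau$ of $k_x$ for at least half of the mass of $\mu$. Applying the claim $K$ times, each time to the uncovered part of $\mu$, leaves mass at most $\varepsilon^2$ and proves the lemma.

Suppose the claim is false. Fix $x_0\in\mathcal X$. Draw independent points $z_i\sim\mu$ and uniform signs $\xi_i$. Let $x_i=z_i$ if $\xi_i=1$, and $x_i=x_0$ otherwise. Apply Lemma 3.1 with an independent $w\sim\nu$. With $\kappa_i=k_{z_i}-k_{x_0}$, the target $T\in\mathcal H$ equals $\frac12\sum_i\xi_i\kappa_i$ plus a term that does not involve the signs.

Let $J=\{b+1,\dots,b+4M\}$. Condition on all $z_i$ and on the signs outside $J$. Then $\widehat T\in\mathcal H$ is a function of the state $Y$.

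Put $\hat\xi=\mathbb E[\xi_J\mid Y]$ and $\Pi=\mathbb E\,\hat\xi\hat\xi^\top$, so that $0\preceq\Pi\preceq I$. Pinsker's inequality and independence give
$$\operatorname{tr}\Pi\le2\sum_{i\in J}I(\xi_i;Y)\le2S.$$
Let $\Gamma$ be the Gram matrix of $(\kappa_i)_{i\in J}$. The conditional mean squared error is at least
$$\tfrac14\operatorname{tr}\big(\Gamma(I-\Pi)\big)\ \ge\ \tfrac14\min_{\dim U\le2S}\sum_{i\in J}\operatorname{dist}(\kappa_i,U)^2.\tag{6}$$

Split $J$ into $M/(4S)$ groups of size $16S$. In one group, let $A$ be the set of indices whose vector is farther than $\tau$ from the span of the group's other vectors. Those other vectors and $k_{x_0}$ span at most $16S$ dimensions. Since the claim fails, $\mathbb E|A|\ge8S$.

The diagonal entries of an inverse Gram matrix are the inverse squared distances of each vector from the span of the others. Hence the inverse Gram matrix of $A$ has trace at most $|A|/\tau^2$. At least half of the eigenvalues of the Gram matrix of $A$ are therefore at least $\tau^2/2$.

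For every $U$, the group thus contributes at least $(|A|/2-2S)\tau^2/2$ to the sum in (6). This bound has expectation at least $S\tau^2$. Summing over the groups gives $M\tau^2/16\le4N^2\varepsilon^2$. Hence $\tau^2\le320N\varepsilon^2$, a contradiction. ∎

The third lemma shows that random background samples hide one further sample. Its first step is the entropy method for random walks on groups [12], [13]. Its second step uses commutativity to make the exceptional mass exponentially small.

Let $\Psi$ map into a commutative monoid of size at most $2^S$, and let $u_0,u_1,\dots$ be i.i.d. from $\mu$. Write $Q_j$ for the law of $\sum_{i=1}^j\Psi(u_i)$. For a measure $A$ on the monoid, write $A^x$ for its image under addition of $\Psi(x)$.

**Lemma 3.3.** *There is a set $\mathcal X_0$ with $\mu(\mathcal X_0)\ge1/2$ such that every $x\in\mathcal X_0$ has a function $\rho_x$ on the monoid satisfying*
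$$\|Q_M^x-\rho_xQ_{M+1}\|_1\le2^{-K},\qquad\|\rho_x-1\|^2_{L^2(Q_{M+1})}\le\frac{16SK}M .$$

*Proof.* By independence and symmetry,
$$\mathbb E_{x\sim\mu}\,\mathrm{KL}(Q_j^x\,\|\,Q_{j+1})=I\Big(u_0;\sum_{i=0}^j\Psi(u_i)\Big)\le\frac S{j+1}.$$
Put $t=M/K\ge8S$. Let $\mathcal X_0$ consist of the points for which this divergence is at most $4S/j$ for both $j=t$ and $j=M$. Markov's inequality gives $\mu(\mathcal X_0)\ge1/2$.

Fix $x\in\mathcal X_0$. By Pinsker's inequality, $Q_t^x$ and $Q_{t+1}$ are within total variation distance $1/2$. Thin $Q_t$ proportionally on each fiber of addition by $\Psi(x)$. This splits it into nonnegative measures $Q_t=A+A'$, where $A^x=\min(Q_t^x,Q_{t+1})$ and $A'$ has mass at most $1/2$. Telescoping the convolution power gives
$$Q_M^x=\sum_{i=1}^K A^x*(A')^{*(i-1)}*Q_t^{*(K-i)}+\big((A')^{*K}\big)^x .$$
Each term of the sum is dominated by $Q_{t+1}*Q_t^{*(K-1)}=Q_{M+1}$. The last term has mass at most $2^{-K}$.

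Hence $\rho_x=\min\{K,\,Q_M^x/Q_{M+1}\}$ satisfies the first inequality. It also satisfies
$$(\rho_x-1)^2\le4K\Big(\sqrt{Q_M^x/Q_{M+1}}-1\Big)^2.$$
The bound $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$ now gives the second inequality. ∎

We can now prove the main result.

**Theorem 3.1 (normal form).** *Suppose a table satisfying Assumption 2.1 has an additive $(S,b)$-scheme with error $0<\varepsilon\le1/2$. Let $K=\lceil2\log_2(1/\varepsilon)\rceil$, and suppose $n\ge5b+33SK$. Then*
$$\delta_{18SK^2}^{\,2}\le C\,(b+SK)\,\varepsilon^2.\tag{7}$$
*If $\mathcal X$ and $\mathcal W$ are finite, Algorithm 1 therefore attains error $\varepsilon$ with $18SK^2$ features, $O(SK^2\log(n/\varepsilon))$ bits and $O(b+SK)$ uniform samples.*

*Proof.* The last sentence follows from (7) and Theorem 2.1 with $\eta=\varepsilon$. For (7) we may assume $N\varepsilon^2\le1$, since otherwise $h=0$ suffices.

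Fix $\mathcal D$, with marginals $\mu$ and $\nu$. Draw $w\sim\nu$ and toss $N$ independent fair coins. If coin $i$ is heads, draw $x_i\sim\mu$ and call it a *background* sample. Otherwise draw $x_i\sim\mathcal D(\cdot\mid w)$. Take $\Psi$ and $\widehat T$ from Lemma 3.1.

**Step 1: the response is close to $k$.** Define
$$\tilde k(x,w)=\mathbb E\Big[\widehat T-\sum_{i<N}k(x_i,w)\ \Big|\ w,\ x_N=x\Big]-\mathbb E[\widehat T-T\mid w].$$
Put $Z=\widehat T-T$. By symmetry, for every $i>b$,
$$\tilde k(x_i,w)-k(x_i,w)=\mathbb E[Z\mid w,x_i]-\mathbb E[Z\mid w].$$
Given $w$, these are projections of $Z$ onto mutually orthogonal subspaces. By Bessel's inequality, each has mean square at most $4N^2\varepsilon^2/(N-b)$. The law of $(x_i,w)$ dominates $\mathcal D/2$, so
$$\|\tilde k-k\|^2_{L^2(\mathcal D)}\le10N\varepsilon^2.\tag{8}$$

**Step 2: the response factors through the background.** Let $\mathcal E$ be the event that at least $M$ of the positions $b+1,\dots,N-1$ hold background samples. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le e^{-M/2}\le2^{-K}$.

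On $\mathcal E$, call the first $M$ of these samples $u_1,\dots,u_M$. Let $J$ be the set of all other positions below $N$. For $y$ in the monoid, define
$$G(y,w)=\mathbb E\Big[\widehat T\Big(w,x_1,\dots,x_b,\ y+\sum_{i\in J}\Psi(x_i)\Big)-\sum_{i\in J}k(x_i,w)\ \Big|\ w,\mathcal E\Big].$$
Then $\|G\|\le2N$. Given the coins, the $u_i$ are i.i.d. from $\mu$ and independent of $w$ and of the other samples. Consequently,
$$\tilde k(x,w)=\mathbb E_{y\sim Q_M^x}G(y,w)+v(w)+O(N2^{-K}),$$
where $v$ depends on $w$ only.

Write $Q=Q_{M+1}$ and apply Lemma 3.3. Note that $N2^{-K}\le N\varepsilon^2\le\sqrt N\varepsilon$. For $x\in\mathcal X_0$ we obtain
$$\tilde k(x,w)=\mathbb E_{y\sim Q}\big[(\rho_x(y)-1)\,G(y,w)\big]+v'(w)+O(\sqrt N\varepsilon),\tag{9}$$
where $v'=v+\mathbb E_QG$. All dependence on $x$ in the main term lies in $\rho_x$, which does not depend on $w$.

**Step 3: $G$ is close to a low-dimensional subspace.** Condition on $\mathcal E$ and on $x_N$ being a background sample, and write $u_0=x_N$. This event has probability at least $1/4$. The sum $Y=\sum_{i=0}^M\Psi(u_i)$ then has law $Q$ and is independent of $w$. Jensen's inequality gives
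$$\mathbb E\Big\|G(Y,\cdot)-\sum_{i=0}^Mk_{u_i}\Big\|_{\mathcal H}^2\le16N^2\varepsilon^2.$$

Take $V$ from Lemma 3.2 and enlarge it to contain $\mathbb E_\mu k_x$. The components of the $k_{u_i}$ orthogonal to $V$ are then independent and centered. Their sum has mean square at most $401(M+1)N\varepsilon^2$. If $G^\perp(y,\cdot)$ denotes the component of $G(y,\cdot)$ orthogonal to $V$, it follows that
$$\mathbb E_{w\sim\nu}\,\mathbb E_{y\sim Q}\|G^\perp(y,w)\|^2\le CN^2\varepsilon^2.\tag{10}$$

**Step 4: compressing the remainder.** In (9), the contribution of $G-G^\perp$ lies in $V$ for every $x$. Together with $v'$, it has rank at most $16SK+2$.

Each coordinate of the remaining term is an inner product in $L^2(Q)$, between $\rho_x-1$ and a coordinate of $G^\perp(\cdot,w)$. Apply one Gaussian map with $SK$ rows to all these vectors. The result is a table of rank at most $SK$. By (5) and Lemma 3.3, its mean squared error at $(x,w)$ is at most
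$$\frac2{SK}\cdot\frac{16SK}M\cdot\mathbb E_{y\sim Q}\|G^\perp(y,w)\|^2.$$
This bound depends on $w$ only. By (10), its average under $\mathcal D$ is $O(N\varepsilon^2)$.

Fix a map that does no worse than average. Combining with (8) and (9), we obtain $h$ of rank at most $18SK$ with
$$\mathbb E_{\mathcal D}\big[\mathbf 1\{x\in\mathcal X_0\}\,\|k-h\|^2\big]\le CN\varepsilon^2 .$$

**Step 5: covering the remaining samples.** Set $h=0$ outside $\mathcal X_0$, which does not increase its rank. Repeat the whole construction for $\mathcal D$ conditioned on $x\notin\mathcal X_0$, and use the new table only on samples not yet covered.

The uncovered mass at least halves each time. After $K$ rounds, the rank is at most $18SK^2$ and the squared error is at most $2CN\varepsilon^2+2^{-K}$. Since $\mathcal D$ was arbitrary, (7) follows. ∎

**Remarks.** When $b\ge S$, Theorems 2.1 and 3.1 show that the best squared error is $\delta_S^2/b$, up to logarithmic factors in the index and the value, and up to the rounding term $\eta$. The width is thus the factor by which stored sums can reduce mini-batch variance. Nonlinear decoding and adaptive sampling add at most logarithmic gains.

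When $b<S$, the term $SK$ in (7) accounts for the fact that a state can itself hold samples. By Lemma 2.1, the same bounds govern smooth, strongly convex optimization, with an arbitrarily small loss in the radius.

## 4 Instances of Applications

### 4.1 Linear Queries

For a real matrix $k$, the approximate rank $\operatorname{rank}_\delta(k)$ is the least rank of a matrix within $\delta$ of $k$ in every entry [11].

**Theorem 4.1.** *Let $k$ be a finite table with entries in $[-1,1]$. Let $0<\varepsilon\le1/2$ and $n\ge\varepsilon^{-2}$. Up to factors polylogarithmic in $n|\mathcal X||\mathcal W|$, the least $S$ for which an additive $(S,0)$-scheme has error $\varepsilon$ is*
$$1+\min_{\delta\ge0}\Big\{\operatorname{rank}_\delta(k)+\frac{\delta^2}{\varepsilon^2}\Big\}.$$
*A linear sketch attains this bound.*

*Proof.* **Upper bound.** Apply Theorem 2.1 with $r=1+\operatorname{rank}_\delta(k)$, $\eta=\varepsilon$ and $b=O(1+\delta^2/\varepsilon^2)$. The samples can be drawn from the sketch itself. Indeed, the $\ell_1$ sampler of [14] is a linear sketch of $\operatorname{polylog}(n|\mathcal X|/\zeta)$ bits whose output is within total variation $\zeta$ of a uniform data point. Use $b$ independent copies, with $\zeta$ a small multiple of $\varepsilon^2/b$, and clip the answer to $[-1,1]$.

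**Lower bound.** If $n<33SK$, take $\delta=1$. Otherwise Theorem 3.1 and the minimax theorem give a random matrix $H$ of rank at most $r=18SK^2$, with mean squared error at most $\delta^2=CSK\varepsilon^2$ at every entry. Its mean $\bar H$ is entrywise within $\delta$ of $k$. It remains to approximate $\bar H$ entrywise with low rank.

Consider any submatrix, with uniform probability measures on its rows and columns. The difference of two independent copies of $H$ has rank at most $2r$ and expected $L^2$ norm at most $\sqrt2\delta$. Hence some realization $H_0$ is within trace norm $\Gamma=2\sqrt r\,\delta$ of $\bar H$ on this submatrix. There we can write $\bar H-H_0=\langle\alpha_x,\beta_w\rangle$, with $\mathbb E\|\alpha_x\|^2\le\Gamma$ and $\mathbb E\|\beta_w\|^2\le\Gamma$.

Let $\ell=1+\lceil\log_2(|\mathcal X||\mathcal W|)\rceil$. Call a row good if $\|\alpha_x\|^2\le2\Gamma$, and a column good if $\|\beta_w\|^2\le2\ell\Gamma$. At least half of the rows and a $1-1/(2\ell)$ fraction of the columns are good. On the good block, the Johnson–Lindenstrauss lemma gives an entrywise $\delta$-approximation of $\bar H$ with rank $O(r\ell^2)$.

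Remove the good rows and repeat with the same columns. Within $\ell$ steps all rows are covered, and at least half of the columns were good every time. Remove those columns and start again with all rows. This partitions the matrix into at most $\ell^2$ blocks. Therefore $\operatorname{rank}_{2\delta}(k)=O(SK^2\ell^4)$, while $\delta^2/\varepsilon^2=O(SK)$. ∎

### 4.2 Generalized Linear Models

Let $f(w;x)=\psi(\langle w,x\rangle)$, where $\|x\|\le1$, labels are absorbed into $x$, and $\psi'$ is locally Lipschitz. The table is $k(x,w)=\psi'(\langle w,x\rangle)x$, rescaled to satisfy Assumption 2.1. Constants may now depend on $\psi$, the radii and the exponent, but not on $m$, $d$ or $n$.

A family of schemes has *rate $\theta$ at radius $B$* if the following holds for some constant $c$ and all $m,d,n$. It uses at most $m(2d\log_2(2mn))^c$ bits and samples, and has mean squared error at most $c\,m^{-1-\theta}$ for $\|w\|\le B$. A plain mini-batch has rate $0$.

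Define the lens
$$\Lambda_\theta=\Big\{z\in\mathbb C:\ \Big|\arg\frac{1+z}{1-z}\Big|<\frac{\theta\pi}2\Big\}.$$
It is bounded by two circular arcs meeting at $\pm1$ with angle $\theta\pi$. The lens $\Lambda_1$ is the unit disc.

**Theorem 4.2.** *Let $0<\theta\le1$. Additive schemes have rate $\theta$ at every radius below $B$ if and only if $\psi'$ extends holomorphically to $B\Lambda_\theta$. In that case $O(md\log(2mnd))$ bits and $m$ samples suffice.*

*Proof.* **Sufficiency.** We approximate $\psi'$ by a power series with small coefficients, as in [10], using Carleman's damping of the Cauchy integral.

Fix $B'<B''<B$. Put $\phi(z)=\psi'(B''z)$ and $s=B'/B''$. Let $\Gamma_\pm$ be the upper and lower arcs of the positively oriented boundary of $\Lambda_\theta$. With $\chi(z)=\log\frac{1+z}{1-z}$ and $\tau=(\ln m)/\pi$, define
$$q(z)=\frac1{2\pi i}\sum_\pm\int_{\Gamma_\pm}\phi(\zeta)\,\frac{1-e^{\pm i\tau(\chi(\zeta)-\chi(z))}}{\zeta-z}\,d\zeta .$$
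The singularity at $z=\zeta$ is removable, so $q$ is holomorphic in the unit disc.

For real $z$ the exponential has modulus $m^{-\theta/2}$. Cauchy's formula then gives $|q-\phi|\le Cm^{-\theta/2}$ on $[-s,s]$.

Throughout the disc the exponential has modulus at most $m^{(1-\theta)/2}$. Fix $s<s'<1$. Apply the maximum principle to the integrand on a circle of radius in $(s',1)$ that stays at distance at least $(1-s')/4$ from $\zeta$. This gives $|q|\le Cm^{(1-\theta)/2}$ for $|z|\le s'$. The real parts $a_j$ of the Taylor coefficients of $q$ therefore satisfy $\sum_j|a_j|s^j\le Cm^{(1-\theta)/2}$.

Using tensor powers, we can write $\sum_ja_j\langle w/B'',x\rangle^j=\langle\alpha_x,\beta_w\rangle$, with $\|\alpha_x\|\|\beta_w\|\le Cm^{(1-\theta)/2}$ for $\|w\|\le B'$. Project to $m$ dimensions by (5) and multiply by $x$. This shows $\delta_{md}^2\le Cm^{-\theta}$. Finally, round $x$ and $w$ to finite $1/m$-nets and apply Theorem 2.1 with $b=m$ and $\eta=1/(2m)$.

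**Necessity.** It suffices to treat $\theta<1$. Fix $B'<B$ and $a,s\in(0,1)$, and put $\phi(t)=\psi'(aB't)$. Let $J$ be large, $D=J^2$ and $n=4^J$. The symbol $\lesssim$ hides factors polynomial in $J$.

For unit vectors $u,v\in\mathbb R^D$, use the sample $(au,\sqrt{1-a^2})$ and the query $(B'v,0)$. The last coordinate of the gradient gives a scheme for the scalar table $\phi(\langle u,v\rangle)$.

Let $\mathcal D_0$ make $u$ and $v$ independent and uniform. Let $\mathcal D_1$ be the rotation-invariant law under which $\langle u,v\rangle$ is uniform on $[-1,1]$. Apply Theorem 3.1 to $\frac12(\mathcal D_0+\mathcal D_1)$, rounded to a fine net, at each size $m=2^j\le2^J$. We obtain tables $h_j$ with
$$\operatorname{rank}h_j\lesssim2^j,\qquad\|h_j-\phi\|_{L^2(\mathcal D_0)}+\|h_j-\phi\|_{L^2(\mathcal D_1)}\lesssim2^{-j\theta/2}.$$
For $j$ below a suitable constant we take $h_j=0$. The trace norm is at most the square root of the rank times the $L^2$ norm. Summing the differences $h_j-h_{j-1}$ shows that $h_J$ has trace norm $\lesssim2^{J(1-\theta)/2}$ under $\mathcal D_0$.

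Put $\phi_J(t)=\mathbb E[h_J\mid\langle u,v\rangle=t]$. Then $\|\phi_J-\phi\|_{L^2[-1,1]}\lesssim2^{-J\theta/2}$. By the Funk–Hecke and Laplace formulas [15], averaging at inner product $t$ multiplies spherical harmonics of degree $l$ by
$$\mathsf P_l(t)=\mathbb E\big(t+i\zeta\sqrt{1-t^2}\big)^l,$$
where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$. Expand the singular vectors of $h_J$ in harmonics and use Cauchy–Schwarz. This gives $\phi_J=\sum_lc_l\mathsf P_l$ with $\sum_l|c_l|\lesssim2^{J(1-\theta)/2}$.

Restrict each expectation to the event $|\zeta|\le(1-s)/2$, and call the resulting sum $q_J$. On that event $|z+i\zeta\sqrt{1-z^2}|\le1$ for all complex $|z|\le s$. The discarded event has probability $e^{-\Omega(J^2)}$, and the integrand has modulus at most one for $t\in[-1,1]$. Hence $q_J$ is holomorphic in $|z|<s$, with
$$|q_J|\lesssim2^{J(1-\theta)/2},\qquad\|q_J-\phi\|_{L^2[-s,s]}\lesssim2^{-J\theta/2}.$$

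Let $A_J(z)=\int_0^zq_J$. Then $|A_{J+1}-A_J|\lesssim2^{J(1-\theta)/2}$ in this disc, and $|A_{J+1}-A_J|\lesssim2^{-J\theta/2}$ on its real diameter. In either half-disc, the harmonic measure of the semicircle at $z$ is $\omega(z)=\frac2\pi|\arg\frac{s+z}{s-z}|$. The two-constants theorem gives
$$|A_{J+1}(z)-A_J(z)|\lesssim2^{J(\omega(z)-\theta)/2}.$$
So $A_J$ converges locally uniformly on $s\Lambda_\theta$, and the derivative of the limit extends $\phi$. Letting $a,s\to1$ and $B'\to B$ completes the proof. ∎

**Logistic loss.** Here $\psi'(t)=-1/(1+e^t)$ has poles at the odd multiples of $i\pi$. The boundary of $B\Lambda_\theta$ meets the imaginary axis at $\pm iB\tan(\pi\theta/4)$. For $B>\pi$, the largest additive rate valid at all radii below $B$ is therefore exactly
$$\theta(B)=\frac4\pi\arctan\frac\pi B .\tag{11}$$
For $B\le\pi$, rate $1$ is attained at all radii below $B$. By Lemma 2.1, the same statements hold for the excess of additive solvers.

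**Squared hinge loss.** The derivative has a kink at $1$. At radii above $1$, no additive family has a positive rate.

### 4.3 Comparison with Data-Dependent Anchors

We now allow the summary to be a weighted subset chosen after seeing the data. Both results use the classical halving argument (see [9]).

Suppose any $t$ or fewer samples can be signed so that $\|\sum_i\pm k(x_i,w)\|\le\Delta(t)$ for all $w$. Keep the smaller sign class, double its weights, and repeat. This produces at most $m$ anchors whose uniform error is at most
$$\sum_{t=n/2^j>m}\frac{\Delta(t)}t.\tag{12}$$

**Theorem 4.3.** *For logistic regression and every $B>\pi$, there are $\theta>\theta(B)$ and $C$ such that every data set in the unit ball has at most $m$ weighted anchors with squared gradient error at most*
$$Cd^2\log(2m)\,m^{-1-\theta}\qquad\text{for all }\|w\|\le B.$$
*No additive family has rate $\theta$ at radius $B$.*

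*Proof.* The last sentence follows from (11). For the construction, define
$$y(\theta)=\max_{u\ge0}\frac{\sinh(\theta u)}{\cosh u},\qquad0<\theta<1 .$$
For fixed $u>0$, the map $z\mapsto\sinh(zu)/\cosh u$ sends the strip $|\operatorname{Re}z|<1$ into the unit disc. It fixes $0$ and is not injective. The map $\tan(\pi z/4)$ sends the strip conformally onto the disc. Schwarz's lemma therefore gives $y(\theta)<\tan(\pi\theta/4)$. By continuity, some $\theta\in(\theta(B),1)$ has $By<\pi$, where $y=y(\theta)$.

Put $p=2/(1+\theta)$. For $\sigma,\sigma'\ge0$, the substitution $\sigma'/\sigma=e^{-2u/p}$ shows that
$$|\sigma^{p-1}\sigma'-\sigma'^{\,p-1}\sigma|\le y\,(\sigma^p+\sigma'^{\,p}).\tag{13}$$

We next bound a Schatten $p$-norm by a calculation adapted from bounds on entangling rates [20]. Take finitely many $x_i,v_j$ in the unit ball and probability vectors $\mu,\nu$. Let
$$A(\tau)_{ij}=\sqrt{\mu_i\nu_j}\,e^{\mathrm i\tau\langle x_i,v_j\rangle},$$
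padded with zeros to a square matrix. Then $A'=\mathrm i\sum_lX_lAV_l$, where $X_l$ and $V_l$ are the diagonal matrices of $l$-th coordinates. They satisfy $\sum_lX_l^2\preceq I$ and $\sum_lV_l^2\preceq I$.

Write $X_l$ and $V_l$ in the left and right singular bases of $A$, and let $\sigma_a$ be the singular values. Then
$$\frac{d}{d\tau}\frac{\|A\|_p^p}p=\sum_{a,c}\sigma_a^{p-1}\sigma_cE_{ac},\qquad E_{ac}=-\operatorname{Im}\sum_l(X_l)_{ac}(V_l)_{ca}.$$
The matrix $E$ is antisymmetric, and $\sum_c|E_{ac}|\le1$ by Cauchy–Schwarz. By (13), the derivative is at most $y\|A\|_p^p$. Since $\|A(0)\|_p=1$, we obtain $\|A(\tau)\|_p\le e^{y\tau}$ for $\tau\ge0$.

Each weighted matrix of powers $\langle x_i,v_j\rangle^l$ has trace norm at most one. So the entrywise imaginary part of $A(\tau)$ has $p$-norm at most $\min\{\sinh\tau,e^{y\tau}\}$. Now use the representation
$$\psi'(Bt)=-\frac12+\int_0^\infty\frac{\sin(B\tau t)}{\sinh(\pi\tau)}\,d\tau.$$
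Since $By<\pi$, the weighted matrix $\psi'(B\langle x_i,v_j\rangle)$ has $p$-norm at most a constant. With at most $t$ samples, Hölder's inequality bounds its trace norm by $Ct^{(1-\theta)/2}$.

We use two known facts about a real matrix.

- Its largest weighted trace norm equals its factorization norm, the least value of $\max\|\alpha_i\|\max\|\beta_j\|$ over representations $\langle\alpha_i,\beta_j\rangle$ [22].
- If it has $Q$ queries, the samples can be signed so that every signed sum is at most $C\sqrt{\log(2Q)}$ times that norm [21].

Replacing $\alpha_i$ by $\alpha_i\otimes x_i$ and $\beta_j$ by $\beta_j\otimes e_l$ covers all $d$ gradient coordinates without increasing the factorization norm. Taking the queries from a $1/t$-net gives
$$\Delta(t)\le Cd\sqrt{\log(2t)}\;t^{(1-\theta)/2}.$$
The theorem follows from (12). ∎

For general tables the gap can be much larger. The construction below is a sparse random matrix, of the kind used for related separations in communication complexity [16], [17].

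**Theorem 4.4.** *For every sufficiently small $\varepsilon$ and $n=\lceil\varepsilon^{-2}\rceil$, there is a $0/1$ table with $n^7$ rows and columns that has both of the following properties.*

1. *Every data set of size $n$ has $O(1/\varepsilon)$ weighted anchors with uniform error $\varepsilon$.*
2. *Every additive $(S,0)$-scheme with error $\varepsilon$ has $S\ge\varepsilon^{-2}/\operatorname{polylog}(1/\varepsilon)$.*

*Proof.* Put $U=n^7$. Take a random bipartite graph on $U$ samples and $U$ queries, with edge probability $n/U$.

With high probability it has at least $nU/2$ edges. Each particular graph with that many edges has probability at most $U^{-3nU/7}$. By Warren's theorem [18], $U\times U$ matrices of rank at most $r$ have at most $U^{O(rU)}$ strict sign patterns. Subtracting $1/2$ from an approximating matrix shows that $\operatorname{rank}_{1/3}(k)=\Omega(n)$ with high probability. Theorem 4.1 then gives property 2.

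The probability that, for some $a\le n$, some $a$ samples and $a$ queries span at least $4a$ edges is at most
$$\sum_{a\le n}U^{2a}a^{8a}(n/U)^{4a}\le\sum_{a\ge1}n^{-2a}=o(1).$$
Outside this event, no subgraph with at most $n$ samples has minimum degree $4$. Hence the graph between any $n$ samples and all queries can be oriented with out-degrees at most $3$.

To sign a multiset of samples, first cancel repeated samples in pairs. The edges leaving samples form a set system of degree at most $3$. The Beck–Fiala theorem [19] gives it a signing with discrepancy at most $5$. The edges leaving a query add at most $3$. Thus $\Delta(t)\le8$ for $t\le n$, and (12) gives property 1. ∎

## 5 Concluding Remarks

The estimator of Mu, Liu and Fan, a low-rank surrogate corrected by a mini-batch, is a normal form for additive summaries under worst-case mean squared error. Its performance is governed by the width (4), in which samples and queries may be correlated. Their preference for data-dependent anchors is also justified: for logistic regression beyond radius $\pi$, such anchors attain a rate that no additive scheme reaches.

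Three limitations remain. The general surrogate comes from a minimax argument, and we give no efficient way to find it. The guarantees are for the worst data set, so a nonlinear decoder may still do better on favorable data. Finally, Theorem 4.3 proves a strict gap but does not determine the best rate of data-dependent summaries.
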